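# Concealed Polarized Communities: The Optimal Approximation Exponent in $n/k$ Is $1/2$, Unless NP ⊆ QP

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-Polarized-Communities problem asks for two internally friendly, mutually hostile groups in a signed network, leaving the other vertices neutral. We determine the exponent with which neutral vertices degrade its approximability. If the communities occupy at least $k$ of the $n$ vertices, standard semidefinite rounding loses a factor $O(\sqrt{n/k}\,\log n)$.

We prove that no polynomial-time algorithm achieves a factor $(n/k)^{1/2-\varepsilon}\,\mathrm{polylog}\,n$, for any $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms. This holds for complete networks with weights $\pm1$, even when the communities nearly attain the largest eigenvalue. The hard instances have $n/k=n^{o(1)}$.

Under a conjecture on negative-spike sparse PCA, the exponent $1/2$ remains optimal for $k=\Theta(n^\kappa)$, with $4/5\le\kappa<1$ in unweighted networks and $2/3\le\kappa<1$ in weighted ones. Under that conjecture, the weighted problem has no $n^{1/6-\varepsilon}$-approximation.

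## 1 Introduction

An online controversy usually involves a small part of the population in which it takes place. A method for detecting polarization must therefore decide who is involved, as well as which side each participant takes.

Bonchi, Galimberti, Gionis, Ordozgoiti and Ruffo [8] captured both decisions in the 2-Polarized-Communities problem (2PC). Given a signed adjacency matrix $A$, it asks for a vector $x\in\{-1,0,1\}^n$ maximizing $x^TAx/x^Tx$, where zeros mark neutral vertices. They proved NP-hardness, obtained a $\sqrt n$-approximation by rounding the leading eigenvector, and asked whether better rounding improves the guarantee.

Without neutral vertices the problem has a logarithmic approximation [9]. This suggests measuring its difficulty by the *concealment* $n/k$, where $k$ is the number of vertices in the two communities. Semidefinite rounding loses the square root of the concealment. We show that, under a standard complexity assumption, no efficient method can reduce this exponent.

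Our contributions are the following.

- Unless NP has quasi-polynomial-time algorithms (NP ⊆ QP), the exponent $1/2$ is optimal, already in complete unweighted networks (Theorem 1). This is our main result. It holds even when a nearly exact discrete leading eigenvector exists.
- We give a short proof of the matching upper bound (Theorem 2). It is essentially contained in the work of Bhaskara et al. [6].
- Under an average-case conjecture, we extend the lower bound from subpolynomial to polynomial concealment (Theorem 3). For weighted networks this gives hardness within $n^{1/6-\varepsilon}$.

We do not determine the best ratio as a function of $n$ alone.

Section 2 reviews earlier work, and Section 3 states the main theorem. Sections 4 and 5 contain the algorithm and the average-case bound, and Section 6 lists open questions.

## 2 Background and related work

**Signed networks.** The study of antagonistic groups goes back to Harary's theory of balance [11]. Correlation clustering [3] looks for such groups while assigning every vertex to a cluster. The formulation of [8] allows neutral vertices, and Tzeng et al. [16] extend it to more than two groups.

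**Quadratic programs with a ratio objective.** Weighted 2PC is the QP-Ratio problem of Bhaskara, Charikar, Manokaran and Vijayaraghavan [6], the closest earlier work. They give an $\tilde O(n^{1/3})$-approximation, improved to $\tilde O(n^{1/4})$ for bipartite instances. They exclude an approximation scheme unless P = NP, and exclude constant factors under an assumption on random constraint satisfaction. They also suggest that the problem is hard within a polynomial factor.

**Sparse vectors in subspaces.** Guruswami et al. [10] encode consistency by linear constraints to prove hardness of geometric problems, and we adopt this idea. Bhattiprolu [7] studies the inapproximability of the $\ell_2/\ell_1$ distortion of a subspace. Our reduction concerns the related ratio $\|v\|_2^2/(\|v\|_1\|v\|_\infty)$. The average-case problem in Section 5 is taken from Kelner et al. [12].

**Algebraic proof systems.** We use multilinear encodings tested on axis-parallel lines, following Babai, Fortnow and Lund [2]. We certify vanishing on a cube in the manner of Ben-Sasson and Sudan [5]. Our moment calculation is of the kind used in linearity testing [4].

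## 3 Problem statement

A signed network has a symmetric adjacency matrix $A$ with zero diagonal and entries in $\{-1,0,1\}$. It is *complete* if all off-diagonal entries are nonzero. A *weighted* network may have arbitrary rational off-diagonal entries. We write $\lambda_1$ for the largest eigenvalue of $A$.

**Problem 1 (2PC [8]).** Find a nonzero $x\in\{-1,0,1\}^n$ maximizing the *polarity* $x^TAx/x^Tx$.

Let $\mathrm{OPT}$ be the optimum. Let $\mathrm{OPT}_k$ be the largest polarity of a solution with at least $k$ nonzero entries.

**Problem 2 (2PC with concealment $n/k$).** Given a network and $k$, find a solution of polarity at least $\mathrm{OPT}_k/\alpha$, with the ratio $\alpha$ as small as possible.

The output may have any size. Hence every lower bound for Problem 2 also applies to Problem 1.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$. There is a deterministic quasi-polynomial-time reduction that maps a 3-uniform hypergraph to a complete signed network on $n$ vertices, an integer $k$ and a number $\theta>0$. They satisfy $n/k\ge2^{(\log n)^{1-\gamma}}$ and $\lambda_1\le(1+o(1))\theta$, and:*

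- *if the hypergraph is 2-colorable, then $\mathrm{OPT}_k\ge(1-o(1))\theta$;*
- *otherwise, $\mathrm{OPT}\le(n/k)^{-1/2+\varepsilon}\,\theta$.*

*Consequently, unless NP ⊆ QP, Problem 2 has no polynomial-time algorithm with ratio $(n/k)^{1/2-\varepsilon}\,\mathrm{polylog}\,n$.*

The proof is in the Appendix. Its main difficulty is the following. If an intended solution chooses one of $R$ labels at each position, its concealment is $R$. To obtain a gap close to $\sqrt R$, we must decode solutions that spread over almost all $R$ labels. Algebraic decoding, however, needs lists that are much shorter than the alphabet.

We resolve this by using two alphabets. A coloring is encoded over a very large field, whose elements never serve as labels. Instead, the labels are the Fourier coefficients of restrictions of the encoding to $R$ points. A solution that substantially beats the $\sqrt R$ loss must then be close to a short list over the large field. From that list we recover a coloring.

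## 4 Algorithms

The following algorithm is a variant of the roundings in [9] and [6, Lemma 2.2], using a randomized Hadamard transform [1]. We ignore the arbitrarily small numerical error in solving semidefinite programs.

Put $\ell=2\ln(8n^2)$. Let $n'\in[n,2n)$ be a power of two, and let $H$ be an orthogonal matrix of order $n'$ with entries $\pm1/\sqrt{n'}$.

> **Algorithm 1**
>
> 1. Maximize $\langle A,X\rangle/(k+\operatorname{tr}X)$ over $X\succeq0$ with all $X_{jj}\le1$.
> 2. Write $X=BB^T$, where $B$ has $n'$ columns.
> 3. Draw a diagonal matrix $S$ of random signs. Repeat until every column $z$ of $BSH$ satisfies $z_j^2\le\ell X_{jj}/n'$ for all $j$.
> 4. Take the nonzero column maximizing $z^TAz/(\|z\|_1\|z\|_\infty)$, and scale it so that $\|z\|_\infty=1$.
> 5. Replace each $z_j$ in turn by $0$ or $\operatorname{sgn}(z_j)$, whichever gives the larger $z^TAz/\|z\|_1$. Output $z$.

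If the value in step 1 is zero, the algorithm outputs a single vertex instead.

**Theorem 2.** *Algorithm 1 runs in expected polynomial time and solves Problem 2 with ratio $O(\sqrt{n/k}\,\log n)$, also for weighted networks.*

*Proof.* We may assume $\mathrm{OPT}_k>0$. Step 1 reduces to semidefinite programming by binary search. Taking $X=xx^T$ shows that its value is at least $\mathrm{OPT}_k/2$. By Hoeffding's inequality, a trial in step 3 fails with probability at most $4n^2e^{-\ell/2}=1/2$.

The columns satisfy $\sum_z zz^T=X$ and
$$\sum_z\|z\|_1\|z\|_\infty\le\ell\sum_j\sqrt{X_{jj}}\le\ell\sqrt{n\operatorname{tr}X}\le\frac\ell2\sqrt{\frac nk}\,(k+\operatorname{tr}X).$$
So the ratio in step 4 is at least $\mathrm{OPT}_k/(\ell\sqrt{n/k})$.

Since $A$ has zero diagonal, both $z^TAz$ and $\|z\|_1$ are affine in $z_j$ between $0$ and $\operatorname{sgn}(z_j)$. One endpoint therefore does not decrease their ratio. Neither endpoint is the zero vector, because a positive numerator requires two nonzero entries. ∎

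## 5 Planted polarized communities

To reach polynomial concealment we use an average-case assumption.

**Conjecture 1.** Fix $\varepsilon\in(0,1)$. Let $s$ be a power of two, $N=s^2$ and $M=\lceil s^{2-\varepsilon}\rceil$. Let $w\in\mathbb R^N$ have $s$ uniformly placed nonzero entries, each independently $\pm1/\sqrt s$. No randomized polynomial-time algorithm distinguishes, with error probability $o(1)$, between $M$ independent samples from
$$\mathcal N(0,I)\quad\text{(null)}\qquad\text{and}\qquad\mathcal N\big(0,\,I-(1-1/s)ww^T\big)\quad\text{(planted)}.$$

This is an instance of near-critical negative-spike sparse PCA. Kelner et al. [12] give low-degree evidence that efficient algorithms for this problem need about $s^2$ samples.

**Theorem 3.** *Assume Conjecture 1, and fix $\varepsilon\in(0,1/2)$. No randomized polynomial-time algorithm solves Problem 2 with ratio $(n/k)^{1/2-\varepsilon}$ on instances with $k=\Theta(n^\kappa)$, in either of these cases:*

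- *weighted networks and any fixed $\kappa\in[2/3,1)$;*
- *unweighted networks and any fixed $\kappa\in[4/5,1)$.*

*In particular, weighted 2PC has no polynomial-time $n^{1/6-\varepsilon}$-approximation.*

*Proof.* Let $C$ be the $M\times N$ matrix of samples divided by $\sqrt M$. Let $H$ be an orthogonal matrix of order $N$ with entries $\pm1/s$. Put $b=\lceil s^{(3\kappa-2)/(1-\kappa)}\rceil$.

Create $N$ left groups of $b$ vertices and $N$ right groups of $bs$ vertices. Join each vertex of left group $i$ to each vertex of right group $j$ with weight $H_{ij}$. Join distinct vertices of right groups $j,j'$ with weight $-(C^TC)_{jj'}$. Set $k=2bs^2$. Then $n/k=(s+1)/2$ and $k=\Theta(n^\kappa)$.

All estimates below hold with probability $1-o(1)$. In both cases, every entry of $C^TC-I$ is $O(\sqrt{\log N/M})$. If a solution $x$ has left group sums $p$ and right group sums $y$, then
$$0\le x^TAx-\big(2p^THy-\|Cy\|_2^2\big)\le2\|x\|_1.$$

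*Null case.* By Raskutti et al. [14, Theorem 1], with probability $1-e^{-\Omega(M)}$ all $y$ satisfy
$$\|Cy\|_2\ge\tfrac14\|y\|_2-9\sqrt{\log N/M}\,\|y\|_1.$$
It follows that
$$2p^THy-\|Cy\|_2^2\le16\|p\|_2^2+72\sqrt{\log N/M}\,\|p\|_2\|y\|_1.$$
We have $\|p\|_2^2\le b\|x\|_1$, $\|p\|_2\le bs$ and $\|y\|_1\le\|x\|_1$. Hence $\mathrm{OPT}=O(bs^{\varepsilon/2}\sqrt{\log s})$.

*Planted case.* Here $\|Cw\|_2^2\le2/s$. Since $\mathbb E\|Hw\|_4^4\le3/N$, the inequalities of Hölder and Markov give
$$\|Hw\|_1\ge\|Hw\|_4^{-2}\ge s/\sqrt{\log s}.$$
Assign $\operatorname{sgn}(w_j)$ to right group $j$. Assign the sign of $(Hw)_i$ to left group $i$, using $+1$ if it is zero. This solution has $k$ nonzero entries, and its numerator is at least $2b^2s^{5/2}/\sqrt{\log s}-2b^2s^2$. Hence $\mathrm{OPT}_k=\Omega(b\sqrt{s/\log s})$.

The gap between the two cases exceeds $(n/k)^{1/2-\varepsilon}$ for large $s$.

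*Removing weights.* For $\kappa\ge4/5$ we have $b\ge s^2$. Keep each edge independently with probability $|A_{ij}|/2$, retaining only its sign. The absolute row sums of $A$ are at most $\Delta=O(bs^{2+\varepsilon/2}\sqrt{\log s})$. By the matrix Bernstein inequality [15], the new matrix differs from $A/2$ in spectral norm by
$$O\big(\sqrt{\Delta\log n}+\log n\big)=o(bs^{\varepsilon/2}).$$
Both polarity bounds therefore survive. ∎

## 6 Conclusions and future work

Unless NP ⊆ QP, the best exponent of $n/k$ in an approximation guarantee for 2PC is $1/2$. The obstruction persists when the eigenvalue bound is almost exact, so it cannot be removed by better rounding of the leading eigenvector.

Two questions remain. Can Theorem 1 be extended to polynomial concealment under a worst-case assumption? And what is the best ratio for $k<n^{2/3}$? The square-root law must eventually fail, since the algorithm of [6] beats it when $k$ is well below $n^{1/3}$.

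## A Appendix

**Hardness (Theorem 1).** Deciding 2-colorability of a 3-uniform hypergraph is NP-hard [13]. By padding, assume that its vertex set is $\{0,1\}^h$ with $h$ sufficiently large. Fix an integer $r\ge h$ and put
$$R=2^r,\qquad J=6h,\qquad D=14h+6,\qquad q=R^{2D+3}.$$
Let $\mathbb F$ be the field of order $q$, and let $\psi(c)=(-1)^{\operatorname{Tr}c}$ be its canonical additive character. Most of the proof is devoted to the following statement.

**Proposition 1.** *In time $2^{O(h^2r)}$ one can construct a rational subspace $V\subseteq\mathbb R^N$ and an integer $k_0$, with $R/2\le N/k_0\le R$, such that:*

- *if the hypergraph is 2-colorable, $V$ contains a vector in $\{-1,0,1\}^N$ with $k_0$ nonzero entries;*
- *otherwise, every $v\in V$ satisfies $\|v\|_2^2\le2^{O(h)}R^{-1/2}\|v\|_1\|v\|_\infty$.*

**Colorings as polynomial identities.** Write $z\in\mathbb F^J$ as $(u,u')$ with $u,u'\in\mathbb F^{3h}$. Split $u$ into blocks $u^1,u^2,u^3\in\mathbb F^h$. Let $E(u')$ be the multilinear extension of the indicator of ordered hyperedges. Let $M_j$ be the product of all variables outside $u^j$.

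Consider these equations in the unknowns $P_1,P_2,P_3$, where each occurrence of $*$ is a further, separate unknown:
$$M_jP_j=*\qquad(j=1,2,3),\tag{1}$$
$$P_1+P_j=\sum_{i\le h}(u^1_i+u^j_i)\,*\qquad(j=2,3),\tag{2}$$
$$E(u')\prod_{j=1}^3(P_j+e)=\sum_{i\le3h}\big[u_i(1+u'_i)\,{*}+u'_i(1+u_i)\,{*}\big]\qquad(e=0,1).\tag{3}$$
There are $D$ unknowns. Call $(z,a)\in\mathbb F^J\times\mathbb F^D$ *allowed* if the values $a$ satisfy all the equations at $z$.

**Lemma 1.** *If the hypergraph is 2-colorable, some multilinear $P:\mathbb F^J\to\mathbb F^D$ makes $(z,P(z))$ allowed for all $z$. If some multilinear $P$ does so for more than a $4J/q$ fraction of $z$, the hypergraph is 2-colorable.*

*Proof.* Let $p$ be the multilinear extension of a proper $0/1$ coloring, and put $P_j=p(u^j)$. Equation (1) is immediate, and (2) follows by telescoping.

The left side of (3) is multilinear and vanishes at Boolean points with $u=u'$. Expand it in the Lagrange basis of the Boolean cube. Each basis polynomial that occurs is divisible by some $u_i(1+u'_i)$ or $u'_i(1+u_i)$, with a multilinear quotient. This gives (3).

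Conversely, substituting $P$ gives equations of degree at most $4J$. By the Schwartz–Zippel lemma, they are polynomial identities. By (1), $P_j$ depends only on $u^j$. By (2), $P_j=p(u^j)$ for a single polynomial $p$. Evaluating (3) at Boolean points with $u=u'$ shows that each hyperedge has a vertex with $p=0$ and a vertex with $p=1$. Color each vertex according to whether $p$ vanishes there. ∎

**From lists of lines to lists of polynomials.** An *$i$-line* in $\mathbb F^J\times\mathbb F$ is the graph of an affine function on a line of $\mathbb F^J$ parallel to axis $i$. We call the latter its *base line*.

An *$i$-graph* is the graph of a multilinear function on a subcube of $\mathbb F^J$ whose first $i$ coordinates are free and whose other coordinates are fixed.

Given $Y:\mathbb F^J\times\mathbb F\to\mathbb R$, call a graph *dense* if $Y\ne0$ on at least half its points. The *mass* of a set is the sum of $Y^2$ over it.

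**Lemma 2.** *Suppose $Y$ has at most $R$ nonzero entries above each $z$. For each $i\le J$, let $Z_i=\sum_gc_g\mathbf 1_g$ be a combination of $i$-lines with nonzero coefficients and at most $R$ lines over each base line. Put*
$$\eta=\sum_i\|Y-Z_i\|_2^2+\frac{R^2}q\|Y\|_2^2.$$
*Then there are fewer than $4R$ dense $J$-graphs, and the mass outside them is $O(18^J\eta)$.*

*Proof.* Distinct graphs over one subcube agree on at most a $J/q$ fraction of it. So $4R$ dense graphs would give, on average, at least $2R-8R^2J/q>R$ nonzero entries above a point. Hence every subcube has fewer than $4R$ dense graphs.

*Moving along a line.* Fix $i$. Each line of $Z_i$ has at most $R$ points on other lines of $Z_i$, so $\|Z_i\|_2^2\ge\frac q2\sum_gc_g^2$. It follows that
$$R^2\sum_gc_g^2\le4\eta.\tag{4}$$

Say that a point $\omega$ is *matched* to $g$ if $g$ is the only line of $Z_i$ through $\omega$ and $|Y(\omega)-c_g|\le|c_g|/2$. In that case $c_g^2/4\le Y(\omega)^2\le9c_g^2/4$.

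At an unmatched point on at most one line, $Y^2\le9(Y-Z_i)^2$. At a point $\omega$ on several lines, $Y^2\le2(Y-Z_i)^2+2R\sum_{g\ni\omega}c_g^2$. By (4), the unmatched points have mass $O(\eta)$.

At an unmatched point lying on $g$ alone, $c_g^2\le4(Y-Z_i)^2$. Using (4) for the shared points, we also get
$$\sum_gc_g^2\,\#\{\omega\in g:\omega\text{ unmatched}\}=O(\eta).$$

An *$i$-step with parameter $s$* moves a matched point along its line until $z_i=s$. It *fails* if the starting point or the endpoint is unmatched. The estimates above give the following property.

> (S) If a step with uniform $s$ is applied to a measure bounded pointwise by $K\,Y^2$, it fails on measure $O(K\eta)$. The measure of its successful endpoints is bounded pointwise by $9K\,Y^2$.

Indeed, each point of $g$ receives measure at most $9Kc_g^2/4$.

*Induction on the dimension.* Let $m_i$ be the mass outside dense $i$-graphs, so that $m_0=0$.

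Choose distinct $s,s'\in\mathbb F$ at random. In each $i$-dimensional subcube, consider every pair consisting of a dense $(i-1)$-graph in the slice $z_i=s$ and one in the slice $z_i=s'$. Interpolate linearly between the two, and call the resulting $i$-graphs *candidates*. There are at most $16R^2$ candidates per subcube.

Suppose the $i$-steps from $\omega$ with parameters $s$ and $s'$ both succeed and end on dense $(i-1)$-graphs. Then the line matched to $\omega$ shares two points with a candidate, so $\omega$ lies on that candidate. By (S), we can fix $s,s'$ so that the mass outside candidates is at most $18m_{i-1}+O(\eta)$.

It remains to bound the mass $m$ of points that lie on a candidate but on no dense $i$-graph. From such a point, take steps in directions $1,\dots,i$ with independent uniform parameters. We also declare a step failed if its starting point lies on some candidate that does not contain the matched line.

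A line has at most $16R^2$ such starting points. By (4), their mass is $O(\eta)$ in each direction. By (S), the total measure of failed walks is therefore $O(9^i\eta)$.

A successful walk stays on its initial candidate. It ends in the support of $Y$, above the uniform point of the subcube specified by the parameters. Since that candidate is not dense, the walk fails with probability at least $1/2$. Hence $m=O(9^i\eta)$.

We obtain $m_i\le18m_{i-1}+O(9^i\eta)$, and so $m_J=O(18^J\eta)$. ∎

**Detecting short lists with $R$ coordinates.** Let $X$ be $\mathbb F^D$ or $\mathbb F^2$, identified $\mathbb F$-linearly with an extension field of $\mathbb F$. In the first case put $X'=X$. In the second put $X'=\{(\alpha,\beta):\alpha\ne0\}$.

Fix an additive subgroup $G\subseteq X$ of size $R$. A *probe* is a map
$$U:G\to X,\qquad U(a)=x_0+x_1a+x_2a^2\qquad(x_0,x_1,x_2\in X),$$
whose image lies in $X'$. Probes are $\mathbb F_2$-affine, since the characteristic is two.

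Fourier coefficients are normalized so that $\sum\hat f^2=\mathbb Ef^2$. For $f:X\to[-1,1]$, write $f=f^\sharp+f^\flat$, where $f^\sharp$ collects the Fourier terms with coefficients of magnitude at least $R^{-1/2}$. There are at most $R$ such terms.

**Lemma 3.** *For a uniform probe $U$, each $U(a)$ is uniform on $X'$. If $f:X\to[-1,1]$ vanishes outside $X'$, then*
$$\mathbb E(f^\flat)^2\le3\left(R^{-1/2}\cdot\mathbb Ef^2\cdot\mathbb E_U\|\widehat{f\circ U}\|_1\right)^{1/2}.$$

*Proof.* Uniformity is clear when $X'=X$. Otherwise, the maps $(\alpha,\beta)\mapsto(c\alpha,c\beta+c')$ with $c\ne0$ permute the probes and act transitively on $X'$, which again gives uniformity.

Put $g=f^\flat$. Then $\mathbb Eg^2\le\mathbb Ef^2\le1$ and $\|g\|_\infty\le1+\sqrt R$. First let $x_0,x_1,x_2$ be uniform and unrestricted, so that any three distinct points have independent uniform images. We use
$$\|\widehat{g\circ U}\|_4^4=\mathbb E_{a,b,c\in G}\;g(U(a))\,g(U(b))\,g(U(c))\,g(U(a+b+c)).$$
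After averaging over $U$, there are three kinds of terms.

- Distinct $a,b,c$ give $\sum\hat g^4\le\mathbb Eg^2/R$.
- Triples with exactly two equal entries give $(\mathbb Eg^2)^2$, and have probability at most $3/R$.
- Triples with $a=b=c$ give $\mathbb Eg^4\le4R\,\mathbb Eg^2$, and have probability $R^{-2}$.

The total is at most $8\,\mathbb Eg^2/R$. The map is a probe with probability at least $1-R/q\ge1/2$. For a uniform probe we therefore have $\mathbb E_U\|\widehat{g\circ U}\|_4^4\le16\,\mathbb Ef^2/R$.

Now apply Parseval's identity and Hölder's inequality with exponents $2,4,4$:
$$\mathbb Eg^2=\mathbb Efg\le\mathbb E_U\langle\widehat{f\circ U},\widehat{g\circ U}\rangle\le\big(\mathbb E_U\|\widehat{f\circ U}\|_1\big)^{1/2}\,(2\,\mathbb Ef^2)^{1/4}\,(16\,\mathbb Ef^2/R)^{1/4}.\qquad∎$$

**Proof of Proposition 1.** For a real function $y$ supported on allowed pairs, put
$$\varphi(z,t)=\sum_ay(z,a)\,\psi(\langle t,a\rangle)\qquad(z\in\mathbb F^J,\ t\in\mathbb F^D).$$
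We consider $J+1$ types of *views* of $\varphi$.

- Type $0$: for each $z$, the function $f=\varphi(z,\cdot)$ on $\mathbb F^D$.
- Type $i\ge1$: for each base line in direction $i$ and each $t$, the function $f(\alpha,\beta)=\varphi(z,\alpha t)$ on $\mathbb F^2$. Here $z$ is the point of the base line with $z_i=\beta/\alpha$, and $f(0,\beta)=0$.

List all pairs $(f,U)$ of a view and a probe. Repeat the pairs of each type uniformly, so that every type has the same number $K'\ge q^{J+D}$ of pairs. The product of the counts for types $0$ and $1$ is a suitable $K'$. Put $K=(J+1)K'$.

Let $v$ consist of all values of $\varphi$, followed by the $R$ Fourier coefficients of $f\circ U$ for every listed pair. The map $y\mapsto v$ is linear, and $V$ is its image. Thus $N=q^{J+D}+KR$, and we set $k_0=q^{J+D}+K$. We have $R/2\le N/k_0\le R$ and $N=q^{O(J+D)}=2^{O(h^2r)}$.

*Completeness.* Let $y$ be the indicator of the graph of $P$ from Lemma 1. Then $\varphi(z,t)=\psi(\langle t,P(z)\rangle)=\pm1$. Since $P$ is affine on base lines, every view agrees on $X'$ with an additive character. Each $f\circ U$ is therefore a character up to sign. It has exactly one nonzero Fourier coefficient, equal to $\pm1$.

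*Soundness.* Take $v\in V$ with $\|v\|_\infty=1$, so that $|\varphi|\le1$. Put
$$\rho=\|v\|_2^2/\|v\|_1,\qquad w=\mathbb E\varphi^2,\qquad W=\|y\|_2^2=q^Jw.$$
In each type, a random point of a random pair reads a uniform entry of $\varphi$. Hence $\|v\|_2^2=k_0w\le2Kw$. The average of $\|\widehat{f\circ U}\|_1$ in each type is thus at most $\|v\|_1/K'\le2(J+1)w/\rho$.

By Lemma 3 and the Cauchy–Schwarz inequality, the average of $\mathbb E(f^\flat)^2$ in each type is at most $\delta w$, where
$$\delta=3\left(\frac{2(J+1)}{\rho\sqrt R}\right)^{1/2}.$$
Let $\delta_0=c_0/(DJ\,18^J)$ for a small absolute constant $c_0$. We show that $\delta\le\delta_0$ implies 2-colorability. This suffices, because $\delta>\delta_0$ gives $\rho\le2^{O(h)}R^{-1/2}$.

*Step 1: short lists at points.* Let $y^\sharp$ retain the entries of $y$ of magnitude at least $R^{-1/2}$, and call their positions *atoms*. There are at most $R$ atoms above each $z$, and each has squared value in $[1/R,1]$. The bound for type $0$ gives $\|y-y^\sharp\|_2^2\le\delta W$. Define $\varphi^\sharp$ from $y^\sharp$ as $\varphi$ was defined from $y$.

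*Step 2: short lists on lines.* For $t\in\mathbb F^D$, put
$$Y_t(z,c)=\sum_{a:\langle t,a\rangle=c}y^\sharp(z,a).$$
Two given atoms above the same $z$ collide with probability $1/q$ over $t$. So $\mathbb E_t\|Y_t\|_2^2\le2W$.

Consider each view $f$ of type $i$ with this $t$. Replace each character $\psi(\alpha\sigma+\beta\tau)$ in $f^\sharp$ by the indicator of the line $c=\sigma+\tau z_i$ over the base line of $f$, keeping its coefficient. Summing over these views defines a function $Z_{t,i}$ of the form required in Lemma 2. By construction,
$$\sum_c(Y_t-Z_{t,i})(z,c)\,\psi(\alpha c)=\varphi^\sharp(z,\alpha t)-f^\sharp(\alpha,\alpha z_i).\tag{5}$$

For $\alpha\ne0$ we have $\varphi(z,\alpha t)=f(\alpha,\alpha z_i)$. The mean square of (5) over $z$, $t$ and $\alpha\ne0$ is therefore at most $2(\delta w+2\delta w)$.

The function $(Y_t-Z_{t,i})(z,\cdot)$ has at most $2R\le q/2$ nonzero entries. So the frequency $\alpha=0$ carries at most half of its Fourier energy. Parseval's identity now gives
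$$\mathbb E_t\|Y_t-Z_{t,i}\|_2^2\le12\,\delta W.$$

*Step 3: a global polynomial.* Call an atom $(z,a)$ *good for $t$* if $(z,\langle t,a\rangle)$ lies on a dense $J$-graph of $Y_t$. An atom collides with another with probability at most $R/q$, and otherwise it keeps its value in $Y_t$. By Lemma 2, the expected sum of $y^2$ over atoms that are not good for $t$ is
$$O\big(18^J(J\delta+R^2/q)\big)\,W\le\frac W{10D}.$$

Choose $t_1,\dots,t_D$ independently and uniformly. They form a basis with probability at least $1/2$. With probability at least $3/5$, the sum of $y^2$ over atoms that fail to be good for some $t_d$ is at most $W/4$. Fix a choice with both properties.

The atoms that are good for every $t_d$ then carry at least $W/2$ of $\|y\|_2^2$. In particular a dense graph exists. So at least half of all $z$ have an atom above them, and $W\ge q^J/(2R)$. It follows that at least $q^J/(4R)$ atoms are good for every $t_d$.

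There are fewer than $4R$ dense graphs for each $t_d$. By the pigeonhole principle, some multilinear $p_1,\dots,p_D$ satisfy $p_d(z)=\langle t_d,a\rangle$, for all $d$, on at least $q^J/(4R)^{D+1}$ atoms.

These atoms lie on the graph of the multilinear map $P$ defined by $\langle t_d,P\rangle=p_d$. All atoms are allowed, and $(4R)^{-D-1}>4J/q$. By Lemma 1, the hypergraph is 2-colorable. ∎

**Proof of Theorem 1.** Apply Proposition 1 with $r=h^C$, where the integer $C\ge2$ satisfies $C/(C+2)>1-\gamma$. Let $\rho=2^{O(h)}R^{-1/2}$ be its soundness bound. We may assume $N^{-1/2}\le\rho\le1$.

*A quadratic form.* Let $\Pi$ be the orthogonal projection onto $V$, and put
$$Q=\frac{\Pi}{10N}-(I-\Pi).$$
Its entries lie in $[-1,1]$.

Suppose the hypergraph is not 2-colorable. Write any $v\in\mathbb R^N$ as $v_0+v_1$, with $v_0\in V$ and $v_1\perp V$. Then
$$\begin{aligned}\|v_0\|_2^2&\le\rho\,\big(\|v\|_1+\sqrt N\|v_1\|_2\big)\big(\|v\|_\infty+\|v_1\|_2\big)\\&\le\rho\|v\|_1\|v\|_\infty+2\sqrt N\|v_0\|_2\|v_1\|_2+3\sqrt N\|v_1\|_2^2\\&\le\rho\|v\|_1\|v\|_\infty+\tfrac12\|v_0\|_2^2+5N\|v_1\|_2^2.\end{aligned}$$
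Rearranging gives
$$v^TQv\le\frac{2\rho}{10N}\|v\|_1\|v\|_\infty.\tag{6}$$

*A complete signed network.* Choose a prime $b\in[N^6,2N^6]$, and take the vertex set $[N]\times\mathbb Z_b$. The edge between distinct vertices $(i,a)$ and $(j,a')$ is positive if
$$(aa'\bmod b)<\lfloor b(1+Q_{ij})/2\rfloor,$$
and negative otherwise. Put $n=bN$, $k=bk_0$ and $\theta=b/(10N)$.

As a function of $aa'\in\mathbb Z_b$, the sign has mean $Q_{ij}+O(1/b)$. It is positive exactly on an interval, so its other Fourier coefficients have absolute sum $O(\log b)$. For $\xi\ne0$, the matrix $(e^{2\pi\mathrm i\xi aa'/b})_{a,a'}$ has spectral norm $\sqrt b$. Deleting the diagonal changes the norm by at most $1$. Therefore, for large $N$,
$$\|A-Q\otimes\mathbf 1\mathbf 1^T\|=O(N\sqrt b\log b)\le N^{-1/2}\theta.\tag{7}$$
In particular $\lambda_1\le(1+N^{-1/2})\theta$.

If the hypergraph is 2-colorable, let $v$ be the vector from Proposition 1 and set $x_{(i,a)}=v_i$. This solution has $k$ nonzero entries. By (7), its polarity is at least $(1-N^{-1/2})\theta$.

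Otherwise, take any solution $x$, and let $v_i$ be its average over $\{i\}\times\mathbb Z_b$. Then $\|v\|_\infty\le1$ and $b\|v\|_1\le x^Tx$. By (6) and (7),
$$x^TAx\le b^2\,v^TQv+\rho\theta\,x^Tx\le3\rho\theta\,x^Tx.$$

Finally, $R/2\le n/k\le R$ and $\log n=O(h^{C+2})$. For large $h$ this gives $n/k\ge2^{(\log n)^{1-\gamma}}$ and $3\rho\le(n/k)^{-1/2+\varepsilon}$. The running time is polynomial in $n$, hence quasi-polynomial in the size of the hypergraph.

The last assertion of the theorem follows by applying the reduction with $\varepsilon/2$, since $(n/k)^{\varepsilon/2}$ exceeds every fixed power of $\log n$. ∎
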